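\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathsf{P}}

\title{Intractability of a filtering problem with linear dynamics and point process observations under the LWE assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the cost of filtering a $d$-dimensional linear Gaussian diffusion from two scalar observations: a linear sensor in white noise, and a point process whose intensity is a quadratic form of the state. We first construct a sequence of stable, time-homogeneous models of this type, with stationary law $N(0,I_d)$ and coefficients bounded by a large fixed power of $d$. After a short initial period, their optimal filters have mean square error $o(d)$. Then we show that a filter of polynomial cost attains this accuracy if one rank-one term is deleted from the intensity. Finally, we assume that learning with errors (LWE) with polynomial modulus is hard for circuits of polynomial size. We prove that in the full model every recursive filter of polynomial cost then has mean square error at least $(1-o(1))d$ at every grid time, so it is asymptotically no better than the estimate zero. The bound holds under the true law of the observations and allows unlimited off-line computation.
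\end{abstract}

\noindent\textbf{Keywords:} nonlinear filter, point process, curse of dimensionality, learning with errors

\section{Introduction}\label{sec1}

A filter turns a stream of noisy measurements into an estimate of the hidden state of a stochastic system. The measurements are often of two kinds. In credit risk, for instance, one observes a diffusive market signal together with a process that counts defaults \cite{FSX}. The second source of information can only lower the error of the conditional expectation. It is a separate question whether an algorithm can collect this gain at a reasonable cost when the state has many components.

Several numerical methods are available for such mixed observations. Frey, Schmidt and Xu \cite{FSX} proved the convergence of Galerkin approximations of the Zakai equation. Zhang, Zou, Chai and Cao \cite{ZZCC} studied a splitting-up method of order one half in the time step, and combined it with a spectral discretization in \cite{ZZCC2}. These works concern accuracy in a fixed dimension. The first example of \cite{ZZCC} has a scalar linear signal, a linear sensor and the intensity $\lambda X_t^2$, and the simulations there show that the counts reduce the conditional standard deviation. Without the counts, the $d$-dimensional version of this example is solved at polynomial cost by the Kalman--Bucy filter \cite{KB}. One may hope that a single counting process with quadratic intensity leaves the problem tractable.

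Much of the work on high-dimensional filtering deals with particular methods. Bengtsson, Bickel and Li \cite{BBL} analysed the collapse of particle weights, while localization \cite{RvH} and tensor trains \cite{MYZ} exploit additional structure. Lower bounds for arbitrary algorithms have been obtained in other inference problems. Lerner and Parr \cite{LP} used subset sum to prove worst-case hardness for Gaussian networks with discrete hidden variables. Gupta et al.\ \cite{GJPPX} proved average-case hardness of posterior sampling by encoding a one-way function in the prior, and Liu \cite{Liu} considered Bayesian updating for signals generated by circuits. Hardness from lattice assumptions is known for periodic neurons \cite{SZB} and for sparse regression \cite{GVV24}. None of these results treats a Gaussian diffusion that is observed continuously.

In this paper, we show that the hope expressed above is unfounded if the learning with errors (LWE) problem of Regev \cite{Regev} is hard. Our contribution has two parts. First, we construct explicit stationary models with linear dynamics, one linear sensor and one counting process of quadratic intensity. In these models $E|X_t|^2=d$, and the optimal mean square error is at most $d^{3/4}$ after a short initial period. Increments sampled with an inverse polynomial time step suffice for this accuracy. Second, we prove under LWE that every recursive filter of polynomial cost has error at least $d-d^{3/4}$ at every grid time. This covers fully discrete splitting-up schemes, particle filters, tensor methods and neural networks, whenever they use polynomially many bit operations per unit of time. None of them improves by more than $o(d)$ on the Kalman--Bucy filter that ignores the counts. To our knowledge, this is the first lower bound of its kind for mixed observations. It is asymptotic, and the models have coefficients and time scales that differ by large powers of $d$.

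The idea is as follows. The counts reveal $n$ Gaussian vectors up to sign, and the diffusive sensor reveals their sum, slightly shifted by the quantity to be estimated. Reading the shift amounts to solving a noisy subset sum problem. With exponentially small noise such problems yield to lattice reduction \cite{GKZ}, but our noise is inverse polynomial. We treat it by the lossy matrix technique of Peikert and Waters \cite{PW} and Goldwasser et al.\ \cite{GKPV}. We also use a passage from uniform to Gaussian entries in the spirit of \cite{GVV22}, and a collision estimate modelled on the leftover hash lemma \cite{HILL,IN}.

A hard problem at each instant does not by itself make filtering hard. The fluctuations of a diffusion keep supplying new equations for the unknown signs, and Theorem~\ref{thm:easy} shows that correlating increments recovers them at polynomial cost. The main task is to suppress this effect without making the coefficients depend on time. We do so with background counts driven by a Gaussian oscillator. Their shot noise hides the vectors except near the zeros of the oscillator, so that the continuous record is close in law to one generated from independent snapshots.

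Section~\ref{sec2} introduces the model, the class of algorithms and the hardness assumption. Section~\ref{sec3} constructs a demodulation scheme and proves the upper bounds. Section~\ref{sec4} establishes the snapshot approximation and the lower bound, which is our main result. Section~\ref{sec5} discusses its scope.

\section{A filtering model with jump observations and its recursive approximations}\label{sec2}

In this section, we first define a sequence of filtering models. Then we specify what a numerical filter is and state the computational assumption.

\subsection{A linear model with quadratic intensity}

We consider models of the form
\begin{equation}\label{eq:class}
\begin{aligned}
&dX_t=FX_t\,dt+\sigma\,dW_t,\qquad X_0\sim N(0,I_d),\\
&dY_t=\langle h,X_t\rangle\,dt+dV_t,\\
&Z\text{ is, given $X$, a Poisson process with intensity }\lambda_t=X_t^TQX_t .
\end{aligned}
\end{equation}
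Here $Y$ and $Z$ are scalar and $Q$ is positive semidefinite. The initial state, the Wiener processes $W,V$ and the Poisson noise are independent. Let $\mathcal F_t=\sigma(Y_s,Z_s:s\le t)$.

Our models are indexed by an integer $k$, always assumed sufficiently large. Put
\[
m=20k,\quad n=\lceil 30m\log_2m\rceil,\quad M=m^3,\quad D=2M+1,\quad \Delta=\frac1{mD},
\]
\[
\rho=m^{-10},\qquad \eta=m^{-19},\qquad \omega=m^7,\qquad f_i=3m(n+i)\quad(1\le i\le n).
\]
With an absolute integer constant $N$ to be fixed below, let
\[
\varepsilon=m^{-N},\quad \beta=\varepsilon^{12},\quad w=\varepsilon^{13},\quad \gamma=\varepsilon^{40},\quad
\Gamma=\varepsilon^{-8},\quad \Lambda=\varepsilon^{-15},\quad \Omega=2\pi/w .
\]

By an OU process of rate $a$ we mean the stationary solution of $d\xi=-a\xi\,dt+\sqrt{2a}\,dW$. Take the following independent OU processes, which we call the \emph{amplitudes}:
\begin{itemize}
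\item the \emph{target} $\theta\in\R^D$, of rate $1$;
\item the \emph{sources} $\xi_0,\dots,\xi_n\in\R^{2m+1}$ and the \emph{carriers} $\zeta_1,\dots,\zeta_n\in\R^2$, all of rate $\omega$ and collected in one vector $\Xi$;
\item the \emph{clock} $\zeta_0\in\R^2$, of rate $\gamma$.
\end{itemize}
Let $\ee_l(x)=(1,\cos x,\sin x,\dots,\cos lx,\sin lx)$, so that $|\ee_l(x)|^2=l+1$. Define
\begin{align*}
\vartheta(t)&=\langle\theta(t),\ee_M(2\pi mt)\rangle,\\
u_i(t)&=\langle\xi_i(t),\ee_m(\Omega t)\rangle &&(0\le i\le n),\\
v_i(t)&=\zeta_{i,1}(t)\cos(f_i\Omega t)+\zeta_{i,2}(t)\sin(f_i\Omega t)&&(1\le i\le n),\\
v_0(t)&=\zeta_{0,1}(t)\cos(\pi t/\Delta)+\zeta_{0,2}(t)\sin(\pi t/\Delta).
\end{align*}
The model $\mathcal M_k$ has the observations
\begin{equation}\label{eq:model}
dY_t=\Gamma\Big(\rho\vartheta+\eta u_0+\sum_{i=1}^nu_i\Big)dt+dV_t,\qquad
\lambda_t=\Lambda\Big(\beta^{-2}v_0^2+\sum_{i=1}^n(u_i+v_i)^2\Big).
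\end{equation}
We call $\beta^{-2}v_0^2$ the \emph{background}, and we write $\mathcal M_k^0$ for the model without this term.

Both models have the form \eqref{eq:class}. Indeed, replace each pair of amplitude coordinates $(a,b)$ that multiplies some $(\cos\nu t,\sin\nu t)$ by
\[
(a\cos\nu t+b\sin\nu t,\ -a\sin\nu t+b\cos\nu t),
\]
keep the unpaired coordinates, and call the resulting vector $X_t$. A rotated pair of rate $a_0$ solves a linear equation with drift matrix $\left(\begin{smallmatrix}-a_0&\nu\\-\nu&-a_0\end{smallmatrix}\right)$ and diffusion matrix $\sqrt{2a_0}\,I$. The signals $\vartheta,u_i,v_i$ are fixed linear forms in $X_t$. Thus $F$ is stable, $\sigma$ is diagonal and invertible, and $X$ is stationary with law $N(0,I_d)$, where
\begin{equation}\label{eq:dim}
d=D+(n+1)(2m+1)+2(n+1),\qquad d\sim2m^3,\qquad d-D=O(m^2\log m).
\end{equation}
The entries of $F,\sigma,\sigma^{-1},h,Q$ and the relaxation times are bounded by a fixed power of $d$. By stationarity, we may move the origin of time and define the amplitudes relative to the new origin.

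For $a\in\R^{2m+1}$, we write $a^0$ for the first coordinate and $a'\in\R^{2m}$ for the rest. Let $e_0$ be the first basis vector, and put
\[
R(t)=\eta\xi_0(t)+\sum_{i=1}^n\xi_i(t),\qquad y(t)=R(t)+\rho\vartheta(t)e_0 .
\]
Let $\varphi(t,\Xi)$ denote $\sum_{i\ge1}(u_i+v_i)^2$, viewed as a function of time and of the value $\Xi$ of the amplitudes. Then \eqref{eq:model} reads
\begin{equation}\label{eq:model2}
dY_t=\Gamma\langle y(t),\ee_m(\Omega t)\rangle\,dt+dV_t,\qquad
\lambda_t=\Lambda\big(\beta^{-2}v_0(t)^2+\varphi(t,\Xi(t))\big).
\end{equation}
Finally, $\bar v_0$ denotes $v_0$ with the amplitude frozen at $\zeta_0(0)$. Its zeros form an arithmetic progression with step $\Delta$ and a uniformly distributed offset.

We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le m^Cb$ for all large $m$ with an exponent $C$ that does \emph{not} depend on $N$. Only finitely many such estimates occur. We fix $N$ so large that each bound $\lesssim\varepsilon^{1/2}$ below is at most $m^{-20}$. A quantity is \emph{negligible} if it is $O(m^{-a})$ for every $a$.

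\subsection{Recursive filters and the hardness assumption}

Let $[x]_b$ denote $x$ clipped to $[-2^b,2^b]$ and rounded to a multiple of $2^{-b}$. A \emph{recursive filter} consists of a step $\kappa\in(0,1]$, a word length $b$, an initial binary word $\mathsf m_0$ and Boolean circuits $\Phi_1,\Phi_2,\dots$. With $t_r=r\kappa$, it computes
\[
\mathsf m_r=\Phi_r\big(\mathsf m_{r-1},\,[Y_{t_r}-Y_{t_{r-1}}]_b,\,[Z_{t_r}-Z_{t_{r-1}}]_b,\,\text{fresh random bits}\big).
\]
Part of the memory word $\mathsf m_r$ holds an estimate $\hat X_{t_r}\in\R^d$ in fixed-point notation. The \emph{cost} $S$ of the filter is the supremum of $1/\kappa$ and the sizes of the $\Phi_r$, where size counts gates, inputs and outputs.

The circuits may depend on the model and on $r$ in any way, so off-line computation is free. The memory may hold Galerkin coefficients for the Zakai equation, particles, the state of a neural network or a stretch of raw data.

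Next we recall the LWE problem. Let
\[
q=m^{20},\qquad \alpha=m^{-19}.
\]
Let $A\in\{0,\dots,q-1\}^{2m\times k}$ and $\mathsf z\in\{0,\dots,q-1\}^k$ be uniform and let $\mathsf n\sim N(0,\alpha^2I_{2m})$, all independent. Define $\Adv_k(s)$ as the supremum of
\[
\Big|P\big(\mathcal C(A,\{A\mathsf z/q+\mathsf n\})=1\big)-P\big(\mathcal C(A,\mathsf u)=1\big)\Big|
\]
over randomized circuits $\mathcal C$ of size at most $s$. Here $\{\cdot\}$ is the fractional part, $\mathsf u$ is uniform on $[0,1)^{2m}$ and independent of $A$, and a circuit reads the leading binary digits of its real inputs. We use one of two assumptions.

\begin{itemize}
\item[\textbf{H1}] For every $a>0$, $\Adv_k(k^a)\le k^{-a}$ for all large $k$.
\item[\textbf{H2}] For some $a>0$, $\Adv_k(2^{ak})\le2^{-ak}$ for all large $k$.
\end{itemize}

Assumption \textbf{H1} is the usual decisional LWE assumption against circuits, for one choice of polynomial modulus and inverse polynomial noise. It is supported by quantum reductions from worst-case lattice problems \cite{Regev,PRS}. Assumption \textbf{H2} is its exponential version. Neither is used in Section~\ref{sec3}.

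\section{A demodulation scheme and error estimation}\label{sec3}

In this section, we construct an accurate estimate of the state in $\mathcal M_k$. Only one of its steps is expensive, and we show that this step can be avoided in $\mathcal M^0_k$.

\subsection{A demodulation scheme}

Take $\kappa=\varepsilon^{14}$ and $b=m$. We cut time into periods of length $1/m$, and the estimate during each period uses only the data of the preceding one. By stationarity, it is enough to use the data on $[0,1/m]$ and to estimate $X_t$ for $t\in[1/m,2/m]$.

The \emph{cells} are the intervals $C_j=[(j-1)\Delta,j\Delta]$, $1\le j\le D$. A \emph{block} is an interval $I=[lw,(l+1)w]\subset[0,1/m]$ with $l\in\Z$. For an integer $f$, put
\[
\hat Z_I(f)=\frac1{\Lambda w}\sum e^{-\ii f\Omega t_r}[Z_{t_r}-Z_{t_{r-1}}]_b,\qquad
\hat Y_I(f)=\frac1{\Gamma w}\sum e^{-\ii f\Omega t_r}[Y_{t_r}-Y_{t_{r-1}}]_b,
\]
where the sums run over the steps $[t_{r-1},t_r]\subset I$. For $a\in\R^{2m+1}$, let $a[0],\dots,a[m]$ be the complex Fourier coefficients of $x\mapsto\langle a,\ee_m(x)\rangle$. They determine $a$. To \emph{demodulate} $I$ means to compute $\hat z_i\in\mathbb C$ and $\hat a_i,\hat y\in\R^{2m+1}$ from
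\begin{equation}\label{eq:demod}
\hat z_i^{\,2}=\hat Z_I(2f_i),\qquad \hat a_i[f]=\frac{\hat Z_I(f_i+f)}{2\hat z_i},\qquad \hat y[f]=\hat Y_I(f)\qquad(0\le f\le m).
\end{equation}
Either square root may be chosen. We take real parts when $f=0$ and put $\hat a_i=0$ if $\hat z_i=0$. The scheme has four steps, of which the first three are performed for each cell $C_j$.

\begin{enumerate}
\item Choose a block $I_j\subset C_j$ with the smallest count $\Lambda w\hat Z_{I_j}(0)$, and demodulate it.
\item Choose $\hat s\in\{-1,1\}^n$ to minimize $|\hat y'-\sum_i\hat s_i\hat a_i'|_\infty$.
\item Put $\hat\vartheta_j=\rho^{-1}(\hat y^0-\sum_i\hat s_i\hat a_i^0)$.
\item Let $\hat\tau_1$ be the left endpoint of $I_1$ and let $\hat\tau_j=\hat\tau_1+(j-1)\Delta$. Solve
\[
\langle\tilde\theta,\ee_M(2\pi m\hat\tau_j)\rangle=\hat\vartheta_j\qquad(1\le j\le D),
\]
and project $\tilde\theta$ onto the ball of radius $2\sqrt D$ to obtain $\hat\theta$.
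\end{enumerate}
The estimate $\hat X_t$ is the state at time $t$ with target amplitude $\hat\theta$ and all other amplitudes zero. Step 4 is trigonometric interpolation at $D=2M+1$ equally spaced nodes. By the discrete Parseval identity,
\begin{equation}\label{eq:parseval}
|x|^2\le\frac2D\sum_{j=1}^D\langle x,\ee_M(2\pi m\hat\tau_j)\rangle^2\qquad(x\in\R^D).
\end{equation}

\subsection{\textit{A priori} estimates}

Let $\mu_I=\int_I\lambda_t\,dt$. In either model, let $E_0$ be the event on which the following hold.
\begin{itemize}
\item[(a)] On $[0,2/m]$, every amplitude coordinate is bounded by $m$ and varies by at most $\varepsilon$ over any interval of length $\varepsilon^{10}$. Also $|\theta(t)|\le2\sqrt D$ and $|\zeta_0(t)-\zeta_0(0)|\le w$ there.
\item[(b)] No increment on $[0,1/m]$ is clipped. For every block $I$ and every integer $0\le f\le2f_n$,
\begin{align*}
\Big|\sum e^{-\ii f\Omega t_r}\Big(Z_{t_r}-Z_{t_{r-1}}-\int_{t_{r-1}}^{t_r}\lambda_t\,dt\Big)\Big|&\le m(1+\sqrt{\mu_I}),\\
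\Big|\sum e^{-\ii f\Omega t_r}(V_{t_r}-V_{t_{r-1}})\Big|&\le m\sqrt w .
\end{align*}
\end{itemize}
The complement of $E_0$ has negligible probability. For (a), use Gaussian maximal inequalities together with $\omega\varepsilon^{10}\le\varepsilon^3$ and $\sqrt\gamma=\varepsilon^7w$. For (b), use Gaussian tails and, conditionally on $X$, Bernstein's inequality for compensated Poisson integrals. All union bounds involve polynomially many events.

\begin{lemma}\label{lem:demod}
Suppose that $E_0$ occurs. Let $\tau\in[0,1/m]$ satisfy $|\zeta_i(\tau)|\ge m^{-5}$ for $1\le i\le n$, and let $I\subset[\tau-\varepsilon^{10},\tau+\varepsilon^{10}]$ be a block. Suppose that the background is absent, or that on $I$ it is $O^*(1)$ and has oscillation $O^*(\varepsilon)$. Put $z_i=(\zeta_{i,1}(\tau)-\ii\zeta_{i,2}(\tau))/2$. Then there are signs $s_i$ such that
\[
|\hat z_i-s_iz_i|+|\hat a_i-s_i\xi_i(\tau)|+|\hat y-y(\tau)|\lesssim\varepsilon\qquad(1\le i\le n).
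\]
\end{lemma}

\begin{proof}
By (a), on $I$ we have $\lambda_t/\Lambda=\varphi(t,\Xi(\tau))+\text{const}+O^*(\varepsilon)$ and $\lambda_t/\Lambda\lesssim1$. By (b), the Poisson noise contributes $O^*((\Lambda w)^{-1/2})=O^*(\varepsilon)$ to $\hat Z_I(f)$. During one step the phase $f\Omega t$ changes by $2\pi f\varepsilon\lesssim\varepsilon$. Hence, for $1\le f\le2f_n$,
\[
\hat Z_I(f)=\frac1w\int_Ie^{-\ii f\Omega t}\varphi(t,\Xi(\tau))\,dt+O^*(\varepsilon).
\]
With frozen amplitudes, the nonnegative frequencies of $u_i^2$, $u_iv_i$ and $v_i^2$, in units of $\Omega$, lie in $[0,2m]$, $[f_i-m,f_i+m]$ and $\{0,2f_i\}$, respectively. The $n$ middle bands are disjoint and lie strictly between $2m$ and $2f_1$. Therefore
\[
\hat Z_I(2f_i)=z_i^2+O^*(\varepsilon),\qquad \hat Z_I(f_i+f)=2z_i\,\xi_i(\tau)[f]+O^*(\varepsilon)\quad(0\le f\le m).
\]
Since $\min_\pm|\hat z_i\mp z_i|\le|\hat z_i^2-z_i^2|/|z_i|$ and $|z_i|\ge m^{-5}/2$, the first two estimates follow from \eqref{eq:demod}.

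The same argument applies to $Y$ in \eqref{eq:model2}. On $I$ we have $y(t)=y(\tau)+O^*(\varepsilon)$, the Gaussian noise contributes at most $m/(\Gamma\sqrt w)=m\varepsilon^{3/2}$, and the rounding error is negligible.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\tau_1\in[0,\Delta]$ be independent of $\theta$, and let $\tau_j=\tau_1+(j-1)\Delta$. Suppose that on an event $E_1\subset E_0$ of probability $1-O(1/m)$,
\[
|\hat\tau_1-\tau_1|\le\varepsilon^{10},\qquad|\hat\vartheta_j-\vartheta(\tau_j)|\le1\quad(1\le j\le D).
\]
Then Step 4 gives $E|X_t-\hat X_t|^2\le d^{3/4}$ for all $t\in[1/m,2/m]$.
\end{lemma}

\begin{proof}
Let $\delta_j=\langle\theta(\tau_j)-\theta(t),\ee_M(2\pi m\tau_j)\rangle$. Since $t-\tau_j\le2/m$, we have $E\delta_j^2\le4(M+1)/m$. On $E_1$,
\[
|\langle\tilde\theta-\theta(t),\ee_M(2\pi m\hat\tau_j)\rangle|\le|\delta_j|+2,
\]
and the projection does not increase the error. By \eqref{eq:parseval}, $E[|\hat\theta-\theta(t)|^2;E_1]=O(m^2)$. The complement contributes at most
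\[
16D\,P(E_1^c)+4E\big[|\theta(t)|^2;|\theta(t)|>2\sqrt D\big]=O(m^2).
\]
The other amplitudes contribute $d-D$. By \eqref{eq:dim}, the total is $O(m^2\log m)=o(d^{3/4})$.
\end{proof}

\subsection{Accuracy of the scheme}

\begin{theorem}\label{thm:opt}
In $\mathcal M_k$, for all large $k$ and all $t\ge1/m$,
\[
E\big|X_t-E[X_t\mid\mathcal F_t]\big|^2\le d^{3/4}.
\]
The same bound holds for the scheme above, which uses only rounded increments with step $m^{-14N}$ from the last $2/m$ units of time.
\end{theorem}

\begin{proof}
It suffices to treat the scheme. Let $\tau_j$ be the zero of $\bar v_0$ in $C_j$. These times are independent of $(\theta,\Xi)$. Let $E_1$ be the part of $E_0$ on which
\begin{itemize}
\item[(c)] $|\zeta_0(0)|\ge1/m$ and $\Delta/m\le\tau_1\le\Delta-\Delta/m$;
\item[(d)] $|\zeta_i(\tau_j)|\ge m^{-4}$ for all $i\ge1$ and all $j$;
\item[(e)] $|2\sum_{i\in\mathcal I}\xi_i'(\tau_j)|_\infty>m^{-16}$ for all $j$ and all nonempty $\mathcal I\subset\{1,\dots,n\}$.
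\end{itemize}
Conditions (c) and (d) fail with probability at most $3/m$ and $nDm^{-8}$. The vector in (e) has $2m$ independent Gaussian coordinates of variance at least $4$. So (e) fails with probability at most $D2^nm^{-32m}\le2Dm^{-2m}$, and $P(E_1^c)=O(1/m)$.

We work on $E_1$ and fix $j$. The block $I$ containing $\tau_j$ lies in $C_j$. On it $|v_0|\le|\bar v_0|+w\lesssim w$, so $\mu_I\lesssim\Lambda w$. By (b) with $f=0$, its count is $O^*(\Lambda w)$. The count of $I_j$ is no larger, and (b) now gives $\mu_{I_j}\lesssim\Lambda w$. Hence some $t^*\in I_j$ has $|v_0(t^*)|\lesssim\beta$.

Since $|\sin\pi x|\ge2|x|/m$ for $|x|\le1-1/m$, condition (c) yields
\[
|\bar v_0(t)|\ge\frac{2|t-\tau_j|}{m^2\Delta}\ge|t-\tau_j|\qquad(t\in C_j).
\]
Thus $|t^*-\tau_j|\lesssim\beta$ and $I_j\subset[\tau_j-\varepsilon^{10},\tau_j+\varepsilon^{10}]$. The oscillation of $v_0$ on $I_j$ is $O^*(w)$. So the background is $O^*(1)$ there, with oscillation $O^*(w/\beta)=O^*(\varepsilon)$.

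Lemma~\ref{lem:demod} therefore applies with $\tau=\tau_j$. For every sign vector $\hat s$, it gives
\begin{equation}\label{eq:resid}
\hat y-\sum_{i=1}^n\hat s_i\hat a_i=\rho\vartheta(\tau_j)e_0+\eta\xi_0(\tau_j)+2\sum_{i:\,\hat s_i\ne s_i}\xi_i(\tau_j)+O^*(\varepsilon).
\end{equation}
The objective in Step 2 is at most $2m^{-18}$ for $\hat s=s$. By (e), it exceeds $m^{-16}-2m^{-18}$ for every other $\hat s$. So Step 2 finds $s$, and the first coordinate of \eqref{eq:resid} gives $|\hat\vartheta_j-\vartheta(\tau_j)|\le2m^{-8}$. Lemma~\ref{lem:interp} completes the proof.
\end{proof}

The search over $2^n$ sign vectors is the only step that is not polynomial. Without the background, the motion of the signal makes it unnecessary.

\begin{theorem}\label{thm:easy}
For all large $k$, the model $\mathcal M^0_k$ has a recursive filter of cost $d^{O(1)}$ such that $E|X_{t_r}-\hat X_{t_r}|^2\le d^{3/4}$ whenever $t_r\ge1/m$.
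\end{theorem}

\begin{proof}
Put $\tau_j=(j-\frac12)\Delta$ and $\tau_j^{(l)}=\tau_j+l\varepsilon$ for $0\le l\le m$. In place of Step 1, demodulate a block containing each $\tau_j^{(l)}$, and let $I_j$ be the block for $l=0$. For $l\ge1$, choose the square root $\hat z_i^{(l)}$ nearest to $\hat z_i^{(0)}$. In place of Step 2, let $\hat s_i$ be the sign of
\[
T_i=\sum_{l=1}^m\big\langle(\hat y^{(l)}-\hat y^{(l-1)})',\ (\hat a_i^{(l)}-\hat a_i^{(l-1)})'\big\rangle .
\]
Step 3 uses the data for $l=0$.

Work on $E_0$ and assume (d). By the OU equation,
\[
\Xi(\tau_j^{(l)})-\Xi(\tau_j^{(l-1)})=\sqrt{2\omega\varepsilon}\,G^{(l)}+O^*(\varepsilon),
\]
where the $G^{(l)}$ are independent standard Gaussian vectors. Outside a negligible event their coordinates are bounded by $m$. Each carrier then moves by $O^*(\varepsilon^{1/2})$ between these times, so Lemma~\ref{lem:demod} applies at all of them. Our choice of roots makes the signs $s_i$ independent of $l$.

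Let $G_i\in\R^{2m^2}$ collect the coordinates of $G^{(1)},\dots,G^{(m)}$ that belong to $\xi_i'$. Then
\[
\frac{s_iT_i}{2\omega\varepsilon}=|G_i|^2+\Big\langle\eta G_0+\sum_{i'\ne0,i}G_{i'},\,G_i\Big\rangle+O^*(\varepsilon^{1/2}).
\]
Outside a negligible event, $m^2\le|G_i|^2\le4m^2$. Given such a $G_i$, the inner product is centred Gaussian with variance at most $4nm^2$. It exceeds $m^2/2$ in modulus with probability at most $2e^{-m^2/(32n)}$, which is negligible.

Thus $\hat s=s$ in all cells, with probability $1-O(1/m)$. Now \eqref{eq:resid} and Lemma~\ref{lem:interp} give the error bound. The procedure stores one period of data and performs polynomially many arithmetic operations. Working with $O(m)$ binary digits adds negligible errors on the event just considered, so the cost is polynomial.
\end{proof}

\section{Snapshot approximation and complexity analysis}\label{sec4}

We now turn to the lower bound for $\mathcal M_k$.

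\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all large $k$, every recursive filter of cost $S$ for $\mathcal M_k$ satisfies
\begin{equation}\label{eq:main}
\inf_{r\ge0}\ \frac1d\,E|X_{t_r}-\hat X_{t_r}|^2\ \ge\ 1-C(\log m)^2\Big(\frac1m+m^7\Adv_k\big((mS)^C\big)\Big).
\end{equation}
Consequently, under \textbf{H1}, for every fixed $a$ and all large $k$, every filter of cost at most $d^a$ has
\[
E|X_{t_r}-\hat X_{t_r}|^2\ge d-d^{3/4}\qquad\text{for all }r\ge0 .
\]
Under \textbf{H2}, the same holds for all filters of cost at most $\exp(a_0d^{1/3})$, for some $a_0>0$.
\end{theorem}

The proof uses two lemmas. The first concerns a single snapshot, and the second reduces the observation record to independent snapshots. Both are unconditional.

\subsection{A single snapshot}

For $c\in\R$, let $\PP_c$ be the law of
\begin{equation}\label{eq:snap}
(a_1,\dots,a_n,y),\qquad y=\sum_{i=1}^ns_ia_i+\eta\xi+ce_0 ,
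\end{equation}
where $a_1,\dots,a_n,\xi\in\R^{2m+1}$ are standard Gaussian, $s\in\{-1,1\}^n$ is uniform, and all are independent.

Put $K=m^{11}$. Given $U\in[0,1)^{2m\times n}$, we modify this experiment by taking $a_1',\dots,a_n'$ to be the columns of
\begin{equation}\label{eq:lift}
K^{-1}\big(\lfloor K\mathsf G\rfloor+U\big),
\end{equation}
where $\mathsf G$ is an independent standard Gaussian matrix. Call the resulting law $\PP_c^{\rm un}$ when $U$ is uniform. Call it $\PP_c^{\rm lwe}$ when $U=\{A\mathsf Z/q+\mathsf N\}$, where $\mathsf Z$ and $\mathsf N$ consist of $n$ independent copies of the columns $\mathsf z$ and $\mathsf n$ of Section~\ref{sec2}.

\begin{lemma}\label{lem:static}
For $|c|\le m^{-9}$,
\[
\TV(\PP_c^{\rm un},\PP_c)\le m^{-8},\qquad\TV(\PP_c^{\rm lwe},\PP_0^{\rm lwe})\le2m^{-8}.
\]
\end{lemma}

\begin{proof}
For uniform $U$, the entries of \eqref{eq:lift} are independent. Their density is the standard normal density $\phi$ averaged over intervals of length $1/K$, which is within $K^{-1}\|\phi'\|_{L^1}\le K^{-1}$ of $\phi$ in $L^1$. The first distance is therefore at most $2mn/K\le m^{-8}$.

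Now let $U=\{A\mathsf Z/q+\mathsf N\}$, and define
\[
L(s)=\big(\lfloor K\mathsf G\rfloor+U-\mathsf N\big)s\ \in\ \Z^{2m}+q^{-1}A\Z^k .
\]
Then $y'=K^{-1}(L(s)+\mathsf Ns)+\eta\xi'$. Deleting the term $\mathsf Ns$ shifts a Gaussian vector with covariance $\eta^2I$. This changes the joint law in total variation by at most
\begin{equation}\label{eq:flood}
\frac{E|\mathsf Ns|}{K\eta}\le\frac{\alpha\sqrt{2mn}}{K\eta}\le m^{-9}.
\end{equation}
We delete this term from now on.

Outside a negligible event, the entries of $\mathsf G$ and $\mathsf N$ are bounded by $m$ and $1$. In that case $|L(s)|_\infty\le n(Km+2)$ for every $s$. The lattice containing $L(s)$ is a union of at most $q^k=m^m$ cosets of $\Z^{2m}$. Hence $L$ takes at most
\[
m^m\big(2n(Km+2)+1\big)^{2m}\le m^{29m}
\]
values, whereas $2^n\ge m^{30m}$.

Let $\mathcal H=\sigma(A,\mathsf Z,\mathsf N,\mathsf G,\xi',L(s))$. Given $\mathcal H$, the vector $s$ is uniform on a fibre of $L$. Let $\tilde s$ be a conditionally independent copy. Then $P(s=\tilde s)$ equals the expected number of values of $L$ divided by $2^n$, so it is negligible.

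The vector $\mathbf a=(a_1^0,\dots,a_n^0)$ is standard Gaussian and independent of $(\mathcal H,s)$. Let $p$ be the conditional density of $\langle\mathbf a,s\rangle+\eta\xi^0$ given $\mathcal H$ and $\mathbf a$. We apply Plancherel's identity and average over $\mathbf a$. Since $|s-\tilde s|^2\ge4$ when $s\ne\tilde s$,
\begin{align*}
E\|p'\|_{L^2}^2&=\frac1{2\pi}\int_\R x^2e^{-\eta^2x^2}\,Ee^{-x^2|s-\tilde s|^2/2}\,dx\\
&\le\frac1{2\pi}\int_\R x^2e^{-2x^2}dx+\eta^{-3}P(s=\tilde s)\le1 .
\end{align*}
All entries of \eqref{eq:snap} except $y^0$ are determined by $\mathcal H$ and $\mathbf a$. So the distance between the modified laws with shifts $c$ and $0$ is at most
\[
\frac12E\int_\R|p(x-c)-p(x)|\,dx\le\frac12\sqrt{2m^2}\,|c|\,E\|p'\|_{L^2}+P\big(|\langle\mathbf a,s\rangle+\eta\xi^0|>m^2-1\big).
\]
Here we used the Cauchy--Schwarz inequality on $[-m^2,m^2]$. The last probability is negligible, because the variable in it has law $N(0,n+\eta^2)$. The right side is thus at most $m^{-8}$. Adding \eqref{eq:flood} twice proves the lemma.
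\end{proof}

\subsection{Approximation of the observation record}

Fix a multiple $T$ of $\kappa$ in $[\log m,\log m+1]$, and fix one of the $D$ coordinates of $X_T$ that come from the target. It equals $\langle o,\theta(T)\rangle$ for a unit vector $o$ supported on one pair of coordinates or on the unpaired coordinate. Define
\begin{equation}\label{eq:G}
G=\frac{\langle o,\theta(T)-e^{-T}\theta(0)\rangle}{\sqrt{1-e^{-2T}}} .
\end{equation}
This variable is standard Gaussian and independent of $X_0$. Gaussian regression on $G$ gives, for $0\le t\le T$,
\[
\vartheta(t)=\vartheta^\circ(t)+G\psi(t),\qquad
\psi(t)=\frac{e^{t-T}-e^{-t-T}}{\sqrt{1-e^{-2T}}}\,\langle o,\ee_M(2\pi mt)\rangle ,
\]
where $(X_0,\vartheta^\circ)$ is independent of $G$. Note that
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad|\psi|\le1,\qquad|\dot\psi|\le3+2\pi mM\le\omega .
\end{equation}

Call an initial state $x$ \emph{regular} if $|x|_\infty\le m$, if $|\zeta_0(0)|\ge1/m$, and if $\bar v_0$ has no zero within $m^{-6}$ of $0$ or $T$. Then $X_0$ is regular with probability at least $1-1/m$. For regular $x$, let $\tau_1<\dots<\tau_J$ be the zeros of $\bar v_0$ in $[0,T]$, so that $J\le m^5$. Let $\mathsf Q_{x,g}$ be the law of the grid increments of $(Y,Z)$ on $[0,T]$, given $X_0=x$ and $G=g$.

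\begin{lemma}\label{lem:snap}
For each regular $x$ there is a Markov kernel $\mathcal S_x$, not depending on $g$, such that for $|g|\le m$,
\[
\TV\big(\mathsf Q_{x,g},\ (\PP_{c_1}\otimes\dots\otimes\PP_{c_J})\mathcal S_x\big)\le m^{-2},\qquad c_j=\rho g\psi(\tau_j).
\]
The kernel draws a standard Gaussian vector and evaluates polynomials $\mu_r$ and $\ell_r\ge0$ of degree at most two in this vector and the $J$ snapshots. It then outputs independent variables with laws $N(\mu_r,\kappa)$ and $\mathrm{Poisson}(\ell_r)$, for $1\le r\le T/\kappa$. The dimension of the vector and the coefficients of the polynomials are bounded by a fixed power of $m/\kappa$.
\end{lemma}

\begin{proof}
All expectations are conditional on $X_0=x$ and $G=g$. We modify the experiment three times.

\emph{Freezing the intensity.} Let $\delta=\varepsilon^8$. The windows $[\tau_j-\delta,\tau_j+\delta]$ are disjoint and lie in $[0,T]$. Replace $\lambda_t$ by
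\[
\tilde\lambda_t=\Lambda\Big(\beta^{-2}\bar v_0(t)^2+\sum_{j=1}^J\mathbf 1_{\{|t-\tau_j|\le\delta\}}\,\varphi(t,\Xi(\tau_j))\Big).
\]
Two Poisson processes with these intensities have Hellinger affinity $e^{-H/2}$, where $H=\int_0^T(\lambda_t^{1/2}-\tilde\lambda_t^{1/2})^2dt$. Their total variation distance is at most $H^{1/2}$. Conditioning on $(X,V)$, we see that the law of $(Y,Z)$ changes by at most $(EH)^{1/2}$.

Replacing $v_0$ by $\bar v_0$ changes $(\lambda_t/\Lambda)^{1/2}$ by at most $|\zeta_0(t)-\zeta_0(0)|/\beta$. The second moment of this quantity is $O^*(\gamma/\beta^2)$.

Inside the $j$th window we also replace $\Xi(t)$ by $\Xi(\tau_j)$. Since $\varphi(t,\cdot)^{1/2}$ is a seminorm, the further change is at most $\varphi(t,\Xi(t)-\Xi(\tau_j))^{1/2}$. Its second moment is $O^*(\delta)$, and the windows have total length $O^*(\delta)$.

Outside the windows we delete $\varphi$. Let $\varrho(t)$ be the distance from $t$ to the zeros of $\bar v_0$, so that $\varrho(t)\ge\delta$ there. By regularity, $|\bar v_0(t)|\ge2\varrho(t)/(m\Delta)\ge\varrho(t)$. The inequality $(\sqrt{a+b}-\sqrt b)^2\le a^2/(4b)$ bounds the squared change by
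\[
\frac{\beta^2\varphi(t,\Xi(t))^2}{4\varrho(t)^2}.
\]
Here $E\varphi(t,\Xi(t))^2\lesssim1$, and the integral of $\varrho^{-2}$ outside the windows is at most $2(J+2)/\delta$. Altogether,
\begin{equation}\label{eq:hell}
EH\lesssim\Lambda\big(\gamma\beta^{-2}+\delta^2+\beta^2\delta^{-1}\big)=3\varepsilon .
\end{equation}
So the first modification costs at most $m^{-20}$.

\emph{Moving the dependence on $g$ into the snapshots.} All coordinates of $\Xi$ have the same rate. After an orthogonal change of coordinates, $\Xi$ therefore consists of $R/\sqrt{n+\eta^2}$ and an OU process independent of it. Gaussian regression gives
\[
R(t)=R^\circ(t)+\sum_{j=1}^J\phi_j(t)R(\tau_j),
\]
where the Gaussian process $R^\circ$ is independent of $(\Xi(\tau_j))_{j\le J}$. The $\phi_j$ are the deterministic OU interpolation weights, and $|\phi_j|\le1$. Put
\[
y_j=R(\tau_j)+c_je_0,\qquad \psi^\circ=\psi-\sum_j\psi(\tau_j)\phi_j .
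\]
Then
\begin{equation}\label{eq:ydec}
y(t)=\big(R^\circ(t)+\rho g\psi^\circ(t)e_0\big)+\rho\vartheta^\circ(t)e_0+\sum_{j=1}^J\phi_j(t)y_j .
\end{equation}

We delete the term $\rho g\psi^\circ e_0$. The linear map that sends $R$ to $R^\circ$ also sends $R+\rho g\psi e_0$ to $R^\circ+\rho g\psi^\circ e_0$. Moreover, $R^\circ$ is independent of all other ingredients of the modified record. So the deletion costs at most the distance between the laws of $R+\rho g\psi e_0$ and $R$. By the Cameron--Martin formula and \eqref{eq:psi}, their relative entropy is
\[
\frac{\rho^2g^2}{4\omega(n+\eta^2)}\int_0^T(\dot\psi+\omega\psi)^2dt\le\rho^2g^2\omega T\le m^{-10}.
\]
By Pinsker's inequality, the second modification costs at most $m^{-5}$.

\emph{Making the snapshots independent.} The gaps between $0,\tau_1,\dots,\tau_J$ are at least $m^{-6}=m/\omega$. Hence each transition of the chain $\Xi(\tau_j)$ from a point $z$ has law $N(az,(1-a^2)I)$ with $0\le a\le e^{-m}$. Its relative entropy with respect to $N(0,I)$ is at most $a^2(|z|^2+d)$. By the chain rule and Pinsker's inequality, we may replace the $\Xi(\tau_j)$ by independent standard Gaussian vectors at negligible cost.

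It remains to identify the resulting law. For each $j$, draw independent uniform signs $s_i$ and put
\[
(a_i,\tilde\zeta_i)=s_i\big(\xi_i(\tau_j),\zeta_i(\tau_j)\big)\qquad(1\le i\le n).
\]
Then $(a_1,\dots,a_n,y_j)$ has law $\PP_{c_j}$, and the $\tilde\zeta_i$ are standard Gaussian and independent of it. These sign changes preserve each $(u_i+v_i)^2$. Thus $\ell_r=\int_{t_{r-1}}^{t_r}\tilde\lambda_t\,dt$ is a quadratic polynomial in the vectors $a_i,\tilde\zeta_i$ of the $J$ snapshots.

By \eqref{eq:model2} and \eqref{eq:ydec}, the integrated drift $\mu_r$ of $Y$ is a linear function of the $y_j$ plus an independent Gaussian term coming from $R^\circ$ and $\vartheta^\circ$. Write the vector of these terms as an affine image of a standard Gaussian vector. This defines $\mathcal S_x$, which does not involve $g$. Its coefficients are polynomially bounded because $|x|_\infty\le m$ and $|\phi_j|\le1$.
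\end{proof}

\subsection{The lower bound}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix a filter and a grid time. Extend the stationary model to negative times and let the filter be idle before it starts. We can then move the origin so that the chosen time is $T$. Let $\mathsf m$ be the memory at the new origin. The noise after time $0$, and in particular $G$, is independent of $(\mathsf m,X_0)$.

Fix a target coordinate $\xi^*=\langle o,\theta(T)\rangle$ of $X_T$, and let $\hat\xi$ be the filter's estimate of it. Let $\chi$ denote clipping to $[-B,B]$, where $B=\lceil\log m\rceil$. For fixed $\mathsf m$ and $x$, put
\[
\Psi(g)=E\big[\chi(\hat\xi)\mid\mathsf m,\ X_0=x,\ G=g\big].
\]
Write $\Adv=\Adv_k((mS)^C)$ with a sufficiently large absolute $C$. We claim that
\begin{equation}\label{eq:claim}
|\Psi(g)-\Psi(0)|\le2B\big(3m^{-2}+2m^7\Adv\big)\qquad\text{for regular $x$ and }|g|\le m .
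\end{equation}

Consider the following test on $J$ snapshots. It applies $\mathcal S_x$, runs the filter from $\mathsf m$ on the rounded increments, and accepts with probability $(B+\chi(\hat\xi))/(2B)$. By Lemma~\ref{lem:snap}, its acceptance probability under $\bigotimes_j\PP_{c_j}$ is within $m^{-2}$ of $(B+\Psi(g))/(2B)$. The corresponding statement for $g=0$ involves $\PP_0^{\otimes J}$.

We pass from one product law to the other by changing one factor at a time. For the $j$th change, let the test draw the other $J-1$ snapshots itself. Let $\mathcal T(\PP)$ be its acceptance probability when the $j$th snapshot has law $\PP$. For $c\in\{0,c_j\}$, we show that
\begin{equation}\label{eq:hybrid}
|\mathcal T(\PP_c^{\rm un})-\mathcal T(\PP_c^{\rm lwe})|\le n(\Adv+m^{-10}).
\end{equation}

Change the columns of $U$ from uniform to LWE columns one at a time. For the $i$th change, consider the following procedure with input $(A,\mathsf u)$. It draws the first $i-1$ columns as LWE columns with matrix $A$, uses $\mathsf u$ as column $i$, and draws the rest uniformly. It then forms a snapshot by \eqref{eq:lift} and \eqref{eq:snap} and runs the test. To prove \eqref{eq:hybrid}, it suffices to implement this procedure by a circuit of size $(mS)^C$, with error at most $m^{-11}$ in the acceptance probability.

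The procedure draws polynomially many signs, uniform variables, Gaussian variables and integers of the form $\lfloor K\mathsf G\rfloor$. Discard the event that a Gaussian variable exceeds $mS$ standard deviations. The numbers $\mu_r,\ell_r$ are polynomials of bounded degree in these variables and the entries of $U$, with coefficients polynomial in $mS$. So $O(\log(mS))$ binary digits compute them to within any fixed inverse power of $mS$. We also have
\[
\TV\big(N(\mu,\kappa),N(\tilde\mu,\kappa)\big)\le\frac{|\mu-\tilde\mu|}{\sqrt\kappa},\qquad
\TV\big(\mathrm{Poisson}(\ell),\mathrm{Poisson}(\tilde\ell)\big)\le|\ell-\tilde\ell| .
\]
Hence the law of the increments is reproduced to the required accuracy. Rounded Gaussian variables, Poisson variables and the leading digits of the auxiliary LWE columns can be sampled to that accuracy by inverting distribution functions with polynomially many digits. The word $\mathsf m$ and the rounded constants depending on $x$ and $g$ are wired into the circuit. Finally, the filter runs for at most $TS$ steps of size at most $S$. This proves \eqref{eq:hybrid}.

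Since $|c_j|\le m^{-9}$ and $n\le m^2$, Lemma~\ref{lem:static} and \eqref{eq:hybrid} give
\[
|\mathcal T(\PP_{c_j})-\mathcal T(\PP_0)|\le6m^{-8}+2m^2\Adv .
\]
Summing over $J\le m^5$ snapshots and adding the two errors from Lemma~\ref{lem:snap} proves \eqref{eq:claim}.

We now average over $(\mathsf m,X_0)$. The variable $\chi(G)$ is centred and independent of this pair. The event that $X_0$ is not regular or $|G|>m$ has probability at most $2/m$. Hence
\[
\big|E[\chi(G)\chi(\hat\xi)]\big|=\big|E[\chi(G)(\Psi(G)-\Psi(0))]\big|\le2B^2\big(3m^{-1}+2m^7\Adv\big).
\]
By \eqref{eq:G}, $E|\xi^*-G|\le2/m$. Also $1-E\chi(\xi^*)^2$ is negligible. As $\chi$ is $1$-Lipschitz,
\begin{align*}
E(\xi^*-\hat\xi)^2&\ge E\chi(\xi^*)^2-2E[\chi(\xi^*)\chi(\hat\xi)]\\
&\ge1-O(B^2)\big(m^{-1}+m^7\Adv\big).
\end{align*}
Summing over the $D$ target coordinates and using \eqref{eq:dim} gives \eqref{eq:main}.

Under \textbf{H1} and $S\le d^a$, the term $m^7\Adv$ is negligible. Under \textbf{H2}, the same is true for $S\le\exp(a_0d^{1/3})$ with small $a_0$, because $k$ is of order $d^{1/3}$. Since $(\log m)^2/m=o(d^{-1/4})$, the last two assertions follow. \hfill$\square$

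\medskip
\noindent\textbf{Remark 1.} The proof may condition on the whole past up to time $t_r-T$. The bound therefore remains valid if the filter also receives the rounded true state with a delay of at least $\log m+1$. In particular, a good initial estimate does not enable a filter of polynomial cost to keep tracking the signal.

\medskip
\noindent\textbf{Remark 2.} An unconditional superpolynomial bound would settle a major question in complexity theory. If $\mathrm{NP}\subset\mathrm{P/poly}$, then Step 2 of the scheme has circuits of polynomial size. Theorem~\ref{thm:opt} would then provide a filter of polynomial cost with error at most $d^{3/4}$.

\section{Conclusion and discussion}\label{sec5}

We studied linear Gaussian signals observed through one linear sensor and one point process with quadratic intensity. In the models $\mathcal M_k$, the observations determine almost the entire state. Under \textbf{H1}, no recursive filter of polynomial cost removes a fixed positive fraction of its variance at any grid time. Time discretization is not the obstacle, since increments with an inverse polynomial step contain enough information. Hence, under \textbf{H1}, no spatial discretization can turn a splitting-up scheme into an accurate method of polynomial cost for all models \eqref{eq:class} with polynomially bounded coefficients. The same conclusion applies to any larger class, such as one that allows correlated Wiener noises.

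The result concerns a specially constructed family. Its exponents are large and have not been optimized. As in the linear example of \cite{ZZCC}, the drift, the sensor and the intensity are unbounded functions of the state. The proof uses widely separated time scales and an intensity of rank $n+1$. It remains open whether hardness persists for an intensity of rank one or for signals whose relaxation times are all comparable, and whether the exponent $1/3$ under \textbf{H2} can be raised to $1$.

\end{document}
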